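# A Computational Separation between Missing and Corrupted Coordinates in Linear Regression with Correlated Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian linear regression with identity covariance, Diakonikolas, Diakonikolas, Kane, Lee and Pittas showed that erased and corrupted entries lead to essentially the same optimal error, which efficient algorithms attain. We show that, under standard complexity assumptions, correlated covariates separate the two models almost as widely as possible.

We consider $d$ Gaussian covariates with known covariance, any 1% of which determine the regression function, and label noise $\sigma$. If an adversary erases an $\eta\le0.49$ fraction of each coordinate, prediction error $O(\sigma\eta\log(1/\eta))$ is achievable in polynomial time. If it corrupts an $\eta\le0.24$ fraction, the same error is achievable with unlimited computation. Our main result is that no polynomial-time algorithm improves on the zero predictor for all such instances at corruption rate $\eta=d^{-1+\varepsilon}$, unless $k$-Clique has a randomized fixed-parameter algorithm. This holds even with clean, noiseless labels, and the exponent $-1$ is optimal.

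The hard covariances in this result are singular or nearly so. For every constant $\eta>0$ we also prove hardness with polynomially bounded condition number, assuming $\mathsf{NP}\ne\mathsf{RP}$. In that case any 1% of the covariates determine the regression function to inverse-polynomial accuracy.

## 1 Introduction

A faulty sensor may report nothing, or it may report a wrong value. We ask how much it is worth to know which measurements failed.

**Incomplete data.** When the failures are visible, correlations between features can be used to fill in the gaps. For data on a known subspace, this amounts to solving one linear system per sample, and it can give dimension-free error against adversarial erasures [LPRT21].

**Corrupted data.** When the failures are hidden, one can treat each sample with a wrong entry as an outlier and apply robust statistics [DK23]. In dimension $d$ this works only up to a corruption rate of order $1/d$ per coordinate. Beyond that rate every sample may be affected [AVYZ09].

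We compare the two situations in the following model.

**Definition 1.1 (Linear regression).** An instance $(\Sigma,\beta)$ generates $X\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$ and $y=\beta^\top X+\xi$, where $\xi\sim\mathcal N(0,\sigma^2)$ is independent of $X$. The error of an estimate $\hat\beta$ is $\|\hat\beta-\beta\|_\Sigma$, where $\|v\|_\Sigma^2=v^\top\Sigma v$. We take $\|\beta\|_\Sigma=1$ and $\sigma\le1$, so the zero vector has error $1$.

**Definition 1.2 (Missing and corrupted coordinates [DDK+25]).** An adversary sees $n$ independent examples. It selects at most $\eta n$ entries in each covariate and at most $\eta n$ labels. In the *missing* model it replaces them by $\perp$. In the *corrupted* model it replaces them by arbitrary numbers, without revealing their positions.

For $\Sigma=I$, [DDK+25] determined the optimal error over essentially the whole parameter range. It is the same in both models up to constants, and it is attained in polynomial time. They asked whether the equivalence persists for a general, unknown covariance.

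For mean estimation on a known subspace, [LPRT21] showed that exactly repairing a corrupted sample is NP-hard. That result rules out one strategy. It leaves open whether estimation itself is hard, since an estimator has many samples and need not repair any of them.

Statistically there is little room for a separation. Two datasets that can be corrupted into the same input differ in at most $2\eta n$ entries per coordinate, and an adversary could erase those entries instead. The question that remains is computational:

> *Can an efficient algorithm exploit correlations against corrupted entries, as it can against missing ones?*

In general it cannot, even when it knows the covariance.

### 1.1 Our Results

We study instances in which the correlations are as helpful as one could ask for.

**Definition 1.3 (Redundancy).** For $\tau\in[0,1]$, an instance is *$\tau$-redundant* if $\operatorname{Var}(\beta^\top X\mid X_S)\le\tau^2/d$ for every $S\subseteq[d]$ with $|S|\ge0.01d$.

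The following upper bounds use standard ideas and are proved in Appendix A.1. The lower bounds are our main contribution.

**Proposition 1.4 (Upper bounds).** *There are estimators that, given $\Sigma,\sigma,\tau,\eta$ and a sufficiently large number $n=\operatorname{poly}(d/\eta)$ of examples, achieve the following with probability at least $0.9$.*

- *$\mathcal A_1$ runs in polynomial time. On any instance with corruption rate $\eta\le c/d$, where $c>0$ is an absolute constant, its error is $O(\eta d\log\frac1{\eta d})$.*
- *$\mathcal A_2$ runs in polynomial time. On any $\tau$-redundant instance with missing rate $\eta\le0.49$, its error is $O(\sigma\eta\log\frac1\eta+\sqrt\tau)$.*
- *$\mathcal A_3$ is computationally unrestricted. On any $\tau$-redundant instance with corruption rate $\eta\le0.24$, its error is $O(\sigma\eta\log\frac1\eta+\sqrt\tau)$.*

Our lower bounds rule out a far weaker guarantee.

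**Definition 1.5 (Weak learner).** A *weak learner at rate $\eta$* for a class of instances is a randomized polynomial-time algorithm of the following kind. It receives a rational $\Sigma$ and requests $n\ge d^2$ examples, with $n$ polynomial in the bit length of $\Sigma$. For every instance in the class and every adversary corrupting at rate $\eta$, its error is less than $1$ with probability at least $2/3$.

The condition $n\ge d^2$ keeps the adversary's budget $\eta n$ from being negligible.

**Theorem 1.6 (Hardness under corrupted coordinates; combined statement).** *Fix any rational $\sigma\in[0,1]$. The following hold even if the adversary never changes a label.*

**(a)** *(Constant rate, polynomial conditioning.) Fix $\eta>0$ and an integer $a\ge1$. Consider the $d^{-a}$-redundant instances in which $\Sigma$ is positive definite with condition number at most $d^{Ca}$, where $C$ is an absolute constant. If this class has a weak learner at rate $\eta$, then $\mathsf{NP}=\mathsf{RP}$.*

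**(b)** *(Nearly optimal rate.) Fix $\varepsilon\in(0,1)$. If the $0$-redundant instances have a weak learner at rate $d^{-1+\varepsilon}$, then $k$-Clique on $N$-vertex graphs has a randomized algorithm running in time $f(k)N^{O(1)}$, for a computable $f$. The same holds for the $2^{-d}$-redundant instances with positive definite $\Sigma$.*

The conclusion of (b) would put $\mathsf{W[1]}$ in randomized $\mathsf{FPT}$. It would also refute the randomized Exponential Time Hypothesis [CHKX06].

| Rate | Missing, polynomial time | Corrupted, unlimited time | Corrupted, polynomial time |
|---|---|---|---|
| $\eta\le c/d$ | $O(\sigma\eta\log\frac1\eta)$ | $O(\sigma\eta\log\frac1\eta)$ | $O(\eta d\log\frac1{\eta d})$ |
| $d^{-1+\varepsilon}\le\eta\le0.24$ | $O(\sigma\eta\log\frac1\eta)$ | $O(\sigma\eta\log\frac1\eta)$ | no weak learner |

*Table 1: Error on $0$-redundant instances with known covariance. The last entry assumes that $k$-Clique has no randomized fixed-parameter algorithm.*

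**The value of knowing the locations.** Under that assumption, efficient algorithms tolerate a constant rate of erasures but only a $d^{-1+o(1)}$ rate of corruptions. By $\mathcal A_1$, the ratio can never exceed $O(d)$. When $\sigma=\tau=0$, revealing the corrupted positions in our hard datasets lets $\mathcal A_2$ recover the regression function exactly.

**Optimality of the sample-wise reduction.** Algorithm $\mathcal A_1$ treats a sample with one wrong entry as entirely wrong. Statistically this loses a factor of order $d$ in the tolerable rate. Part (b) says that no general efficient method regains even a factor $d^\varepsilon$.

**Scope.** The hardness is worst-case over $\Sigma$, while the clean samples are exactly i.i.d. Gaussian. Part (b) gives no polynomial bound on the condition number. The lower bounds also apply when $\Sigma$ is unknown, but $\mathcal A_2$ uses $\Sigma$; see Appendix A.2.

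### 1.2 Overview of Techniques

**Basic construction.** As in [LPRT21, DDK+25], we hide the sign of $\beta$ by a coupling that rarely changes any given coordinate. Their couplings make two hypotheses indistinguishable. That is impossible here, because $\mathcal A_3$ succeeds.

We instead build one efficiently samplable distribution that is close to exactly one of the two hypotheses. It comes from two linear systems, only one of which has sparse solutions. These solutions supply the corruptions, and a large Gaussian component in nuisance directions lets the reduction sample without knowing them. The absence of sparse solutions in the other system supplies redundancy.

**What the linear systems must satisfy.** The budget is per coordinate, so one sparse solution is not enough. We need a distribution over solutions that uses every coordinate rarely. To reach rate $d^{-1+\varepsilon}$, this probability must be nearly inverse-linear in the number of coordinates, and the sparsity gap must be nearly linear.

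**Creating a gap.** We combine a tensor product of Vandermonde codes with Lin's threshold graphs [Lin18] and a locally sparse random graph. A $k$-clique gives a codeword whose weight depends only on $k$. Without a clique, every nonzero codeword has weight at least $N^{\alpha}$, for a very small $\alpha=\alpha(k)>0$.

**Making the gap nearly linear.** Taking tensor powers would multiply both the exponent of the gap and the exponent of the size. We instead hash a solution at every scale and recurse on each bucket. At the scale matching its support, a constant fraction of the buckets are nonzero. We stop a branch when the product of its scales reaches a fixed target. The size of the construction is then close to the gap it produces, with an exponent independent of $k$.

### 1.3 Preliminaries

We write $\|z\|$ for the Euclidean norm and $z_S$ for the restriction of $z$ to $S$. The *weight* $\|z\|_0$ is the number of nonzero entries. Logarithms are base $2$. Algorithms read samples to any polynomial number of bits. Gaussians can be sampled to that precision with negligible statistical error, so we suppress rounding.

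**Fact 1.7 (Chernoff bounds).** Let $Y$ be a sum of independent variables in $[0,\mu]$. Then $\Pr[Y\ge t]\le e^{-t/(6\mu)}$ for $t\ge2\mathbb EY$, and $\Pr[Y\ge t]\le2^{-t/\mu}$ for $t\ge6\mathbb EY$.

**Fact 1.8 (Vandermonde codes).** For $2\le q\le r$, let $\mathcal C_q=\{z\in\mathbb R^r:\sum_i z_i\,i^j=0\text{ for }0\le j\le q-2\}$. Every nonzero vector of $\mathcal C_q$ has weight at least $q$. Every set of $q$ coordinates supports a nonzero vector of $\mathcal C_q$.

**Fact 1.9 (Gap exact cover [BGLR93, ABSS97]).** For every constant $c>1$, a polynomial-time reduction maps a Boolean formula to a set system and an integer $K$ with the following property. If the formula is satisfiable, some $K$ of the sets partition the universe. Otherwise every cover of the universe uses at least $cK$ sets.

## 2 Warm-up: From Linear Systems to Regression and Proof of Theorem 1.6(a)

A *system* is a subspace $W$ given by rational linear equations. Some of its coordinates are called *visible*, and one other coordinate is the *root*. For $x\in W$, we write $\bar x$ for its visible part and $\ell(x)$ for its root.

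**Definition 2.1 (Gap pair).**

- A system is *$(w,\mu,\rho)$-spread* if there is a random $e\in W$ that always satisfies $\ell(e)=1$, $\|e\|\le\rho$ and $\|\bar e\|_0\le w$, and that has $\Pr[\bar e_j\ne0]\le\mu$ for every $j$.
- A system is *$(g,\rho)$-rigid* if $|\ell(x)|\le\rho\|\bar x_{B^c}\|$ for all $x\in W$ and all sets $B$ of fewer than $g$ visible coordinates.

A *gap pair* with parameters $(m,w,\mu,g,\rho)$ consists of two systems $W_+,W_-$ with $m\ge g$ visible coordinates in total. For a hidden sign $b$, the system $W_b$ is spread and $W_{-b}$ is rigid. Here $g$ and $\rho$ are positive integers.

**Encoding the visible coordinates.** We first turn rigidity into recoverability from any 1% of the coordinates. This is a version over the reals of the distance amplification of [ABNNR92].

**Lemma 2.2.** *Given $m\ge g$, one can sample in polynomial time a matrix $\Phi\in\mathbb Z^{d\times m}$ with entries of magnitude $m^{O(1)}$. The number of rows $d=d(m,g)$ satisfies $m\le d=O(m^2/g)$. With probability $1-o(1)$ as $m\to\infty$:*

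1. *For every $S\subseteq[d]$ with $|S|\ge0.01d$, there is $B\subseteq[m]$ with $|B|<g$ such that $\|z_{B^c}\|\le\|(\Phi z)_S\|$ for all $z$.*
2. *Let $\bar e$ be a random vector, fixed in advance, with weight at most $w$ and $\Pr[\bar e_i\ne0]\le\mu$ for all $i$. Then for every $j$,*
$$\Pr_{\bar e}[(\Phi\bar e)_j\ne0]\le C_0(w/g+\mu\log m),$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $s=\lceil500m/g\rceil$ and $d=400sm$. Draw $m$ *blocks*, each a tuple of $s$ independent uniform elements of $[m]$. Draw a $400s\times s$ matrix $\Gamma$ with independent uniform entries in $[Q]$, where $Q=Cm^2$ for a large constant $C$. The vector $\Phi z$ lists the image under $\Gamma$ of each block of $z$.

We claim that every submatrix $\Gamma'$ with $2s$ rows satisfies $\|\Gamma'u\|\ge\|u\|$ for all $u$. A fixed unit vector has an entry of magnitude at least $1/\sqrt s$. Its inner product with a random row therefore lies in $[-2,2]$ with probability at most $5\sqrt s/Q$. Take a $1/(Q\sqrt s)$-net of the unit sphere of size at most $(3Q\sqrt s)^s$. If the claim fails, some net point has inner product in $[-2,2]$ with $2s$ rows. This has probability at most
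$$2^{400s}(3Q\sqrt s)^s(5\sqrt s/Q)^{2s}=o(1).$$

Next, a fixed collection of at least $m/200$ blocks misses a fixed $g$-set with probability at most $(1-g/m)^{sm/200}\le e^{-2.5m}$. There are at most $4^m$ choices of collection and set. So with high probability any $m/200$ blocks leave fewer than $g$ coordinates uncovered.

Now let $|S|\ge0.01d$. Blocks with fewer than $2s$ outputs in $S$ account for at most $d/200$ elements of $S$. Hence at least $m/200$ blocks have $2s$ or more outputs in $S$. Let $B$ be the set of coordinates these blocks leave uncovered. Summing the squared form of the claim over these blocks proves item 1.

For item 2, a block meets the support of $\bar e$ with probability at most the sum of $\Pr[\bar e_i\ne0]$ over its entries $i$. Over the choice of the block, this is a sum of independent variables in $[0,\mu]$ with mean at most $sw/m$. By Fact 1.7 it exceeds $6sw/m+2\mu\log m$ with probability at most $m^{-2}$. A union bound over the blocks finishes the proof. ∎

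**Finding the hidden sign with a learner.** The next lemma is used for both parts of the theorem.

**Lemma 2.3.** *Consider a gap pair with $m$ sufficiently large, and let $d=d(m,g)$. Suppose that*
$$\eta\ge\max\{1/d,\ 4C_0(w/g+\mu\log m)\}.\tag{1}$$
*Let $\tau\in[0,1]$ be rational. One call to a weak learner at rate $\eta$ for $\tau$-redundant instances in dimension $d$ finds $b$ with probability at least $0.6$. The running time is polynomial in the bit lengths of the systems, $\rho$ and $\tau$. The adversary changes no labels. If $\tau>0$, the covariance used is positive definite with condition number $(d\rho/\tau)^{O(1)}$.*

*Proof.* Work in $W_+\oplus W_-$, with roots $\ell_+,\ell_-$ and visible part $\bar x\in\mathbb R^m$. Compute the shortest $v_\pm\in W_\pm$ with $\ell_\pm(v_\pm)=1$. The vector $v_b$ exists and has norm at most $\rho$. If the other vector does not exist or is longer than $\rho$, we know $b$. So assume that both exist and have norm at most $\rho$.

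Sample $\Phi$ and assume that both conclusions of Lemma 2.2 hold. Let $V$ be the subspace on which $\ell_+=\ell_-=0$, and let $\Pi$ be its orthogonal projector. Put
$$c=v_+-v_-,\qquad \mathcal L=V+\mathbb Rc.$$

*Decoders.* On $\mathcal L$ we have $\ell_+=-\ell_-$. Rigidity and Lemma 2.2 therefore give, for every $|S|\ge0.01d$,
$$|\ell_+(x)|=|\ell_{-b}(x)|\le\rho\|(\Phi\bar x)_S\|\qquad(x\in\mathcal L).$$
Hence there is $a_S\in\mathbb R^d$, supported on $S$, such that
$$\|a_S\|\le\rho\qquad\text{and}\qquad a_S^\top\Phi\bar x=\ell_+(x)\quad\text{for all }x\in\mathcal L.\tag{2}$$
Compute the shortest such vector for $S=[d]$ by linear algebra, and call it $\beta_0$. It is nonzero because $\ell_+(c)=1$. Let $P$ be the orthogonal projector onto $\beta_0^\perp$.

*The clean distribution.* Put $R=8\rho d$ and $\nu=\tau/(\rho d)$. Draw independently
$$t\sim\mathcal N(0,1),\quad z\sim\mathcal N(0,R^2\Pi),\quad\zeta\sim\mathcal N(0,\nu^2P),\quad\xi\sim\mathcal N(0,\sigma^2).$$
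Set
$$X=\Phi(bt\,\bar c+\bar z)+\zeta,\qquad y=t+\xi.\tag{3}$$
The covariance $\Sigma$ of $X$ is rational and does not depend on $b$, so we can compute it. By (2), $\beta_0^\top X=bt$. Thus (3) is a regression instance with $\beta=b\beta_0$ and $\|\beta\|_\Sigma=1$.

Moreover, $\beta_0^\top X-a_S^\top X=-a_S^\top\zeta$ has variance at most $\rho^2\nu^2\le\tau^2/d$. So the instance is $\tau$-redundant.

*The observed distribution.* The reduction gives the learner $\Sigma$ and independent copies of
$$\widetilde X=\Phi\big(-t(\bar v_++\bar v_-)+\bar z'\big)+\zeta,\qquad y=t+\xi,\tag{4}$$
where $z'\sim\mathcal N(0,R^2\Pi)$. Sampling (4) requires neither $b$ nor a sparse solution.

We show that (4) is a corruption of (3). Draw the spread vector $e\in W_b$ independently. Then
$$-t(v_++v_-)+z'+2te=bt\,c+\big(z'+2t(e-v_b)\big).$$
The vector $e-v_b$ lies in $V$ and has norm at most $2\rho$. Given $t$ and $e$, the law of $z'+2t(e-v_b)$ is therefore within total variation distance $2|t|\rho/R$ of $\mathcal N(0,R^2\Pi)$.

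Couple this vector maximally with $z$, conditionally on $(t,e)$. The conditional law of $z$ does not depend on $(t,e)$, so (3) keeps its distribution. The coupling fails with probability at most $2\rho/R\le\eta/4$. When it succeeds,
$$X-\widetilde X=2t\,\Phi\bar e.$$
By (1) and Lemma 2.2, $\Pr[X_j\ne\widetilde X_j]\le\eta/2$ for every $j$.

The adversary replaces each clean example by a draw of (4) from its conditional law under this coupling. If that would exceed a budget, it changes nothing. By Fact 1.7, this happens with probability at most $de^{-\eta n/6}\le de^{-d/6}$.

Consequently, on samples from (4), the learner returns $\hat\beta$ with $\|\hat\beta-b\beta_0\|_\Sigma<1$ with probability $2/3-o(1)$. In that event Cauchy–Schwarz gives $b=\operatorname{sign}(\hat\beta^\top\Sigma\beta_0)$.

*Conditioning.* We have $\|\Sigma\|\le(d\rho)^{O(1)}$. Suppose $\tau>0$, and write any vector as $u=\alpha\beta_0+Pu$. The noise $\zeta$ gives $\|Pu\|\le\|u\|_\Sigma/\nu$. Also
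$$|\alpha|=\|\alpha\beta_0\|_\Sigma\le\|u\|_\Sigma+\|\Sigma\|^{1/2}\|Pu\|.$$
Since $\|\beta_0\|\le\rho$, we get $\|u\|\le(d\rho/\tau)^{O(1)}\|u\|_\Sigma$. ∎

Repetition and a majority vote make the failure probability exponentially small. We stop the procedure at its polynomial time bound, so it returns some sign even when its input is not a gap pair.

**Proof of Theorem 1.6(a).** Suppose that exactly one of two formulas $\psi_+,\psi_-$ is satisfiable. Apply Fact 1.9 to both with an integer $c\ge8C_0/\eta$, obtaining integers $K_+,K_-$. Put $w=K_+K_-$ and $g=cw$. Let $T$ be polynomially bounded and larger than $g$, both numbers of sets, and a large constant depending on $\eta$.

For each $r\in[T]$, the system $W_\pm$ has a variable $x_{r,A}$ for each set $A$, repeated as $K_\mp$ equal visible coordinates. It also has a variable $z_r$. The equations are
$$\sum_{A\ni u}x_{r,A}=z_r\quad\text{for every element }u\text{ and every }r,\qquad\ell=\sum_rz_r.$$

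If the formula is satisfiable, place an exact cover in one uniformly random copy $r$. This shows that the system is $(w,1/T,m)$-spread.

Suppose the formula is unsatisfiable, and let $|B|<g$. In each copy $r$, fewer than $cK_\pm$ sets have all their repetitions in $B$. Some element lies in none of those sets. Its equation writes $z_r$ as a sum of visible coordinates of copy $r$ that lie outside $B$. Hence $|\ell(x)|\le\|\bar x_{B^c}\|_1$, and the system is $(g,m)$-rigid.

Since $T\le m\le2T^3$, condition (1) holds. Lemma 2.3 with $\tau=d^{-a}$ identifies the satisfiable formula. As $\rho=m\le d$, it uses a covariance with condition number $d^{O(a)}$.

We finish with Selman's self-reduction [Sel79]. Given a formula, apply the procedure to the two formulas obtained by fixing one variable, keep the one it selects, and repeat. If both are satisfiable, either choice is fine. A satisfiable input thus yields a satisfying assignment with high probability, and we can verify it. Hence $\mathsf{NP}=\mathsf{RP}$. ∎

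## 3 Improved Core Construction

Fact 1.9 gives only a constant ratio $g/w$. We now construct subspaces whose minimum weight is either constant or polynomial. In this section and the next, $o(1)$ refers to $N\to\infty$ with $k$ and $\varepsilon$ fixed. All the resulting thresholds on $N$ are computable from $k$.

**Lemma 3.1.** *For every $k\ge3$ there are computable constants $w_0$ and $\alpha>0$ with the following property. Given a graph $G$ on $[N]$, one can sample in time $f(k)N^{O(1)}$ equations for a subspace $U_0\subseteq\mathbb R^{N_0}$, where $N_0=\binom N2N^2$. With probability $1-o(1)$:*

1. *If $G$ has a $k$-clique, then $U_0$ contains a nonzero vector of weight at most $w_0$.*
2. *Otherwise every nonzero vector of $U_0$ has weight greater than $N^\alpha$.*

*Proof.* Define, in this order,
$$q=\binom k2,\quad\gamma=\frac1{2k+1},\quad s_0=\frac{k+2}\gamma,\quad D=\frac{16}\gamma,\quad h=s_0\,2^{2Dq+1},\quad p=N^{-\gamma/(2h)}.$$
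We take $w_0=qh^2$ and $\alpha=\gamma/(5h)$.

*A threshold graph.* This step is a randomized form of Lin's construction [Lin18]. Introduce $N$ *points*. Join each vertex of $G$ to each point independently with probability $N^{-2\gamma}$.

A fixed set of $k$ vertices has $N^\gamma$ common points in expectation. It therefore has at least $N^\gamma/2$ with probability $1-o(1)$. A set of $k+1$ vertices has $N^{-\gamma}$ common points in expectation. The probability that some such set has $s_0$ common points is at most $N^{k+1}N^{-\gamma s_0}=1/N$.

Say that an edge of $G$ *sees* a point if both its endpoints are joined to that point. With high probability,
$$\text{if }q\text{ distinct edges all see the same }s_0\text{ points, then }G\text{ has a }k\text{-clique}.\tag{5}$$
Indeed, these $\binom k2$ edges must then span at most $k$ vertices.

*A locally sparse graph.* Independently draw a bipartite graph $H$ between two copies of the points, with edge probability $p$. Let $v\le p^{-1/2}$. The probability that some $v$ vertices span at least $Dhv/2$ edges is at most
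$$(2N)^v\binom{v^2}{Dhv/2}p^{Dhv/2}\le\big(2N(vp)^{Dh/2}\big)^v\le\big(2Np^{Dh/4}\big)^v=(2/N)^v.$$
Summing over $v$, we obtain that with high probability
$$\text{every nonempty subgraph of }H\text{ on at most }p^{-1/2}\text{ vertices has a vertex of degree}<Dh.\tag{6}$$

*The subspace.* Coordinates are triples $(a,i,j)$, where $a$ is a pair of vertices and $i,j$ are points. Call a triple *allowed* if $a$ is an edge of $G$ that sees both $i$ and $j$, and $(i,j)\in H$. Let $U_0$ consist of the arrays $x(a,i,j)$ that vanish outside the allowed triples and satisfy
$$x(\cdot,i,j)\in\mathcal C_q,\qquad x(a,\cdot,j)\in\mathcal C_h,\qquad x(a,i,\cdot)\in\mathcal C_h\qquad\text{for all }a,i,j.$$

*Item 1.* Fix a $k$-clique, and let $Y$ be its set of common points. Choose $Y_1\subseteq Y$ of size $h$, independently of $H$. Each point of $Y$ is joined in $H$ to all of $Y_1$ independently with probability $p^h=N^{-\gamma/2}$. Since $|Y|\ge N^\gamma/2$, with high probability there is a set $Y_2$ of $h$ such points.

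By Fact 1.8 there are nonzero codewords supported on the $q$ clique edges, on $Y_1$, and on $Y_2$. Their tensor product lies in $U_0$ and has weight $qh^2$.

*Item 2.* Suppose that $x\in U_0$ is nonzero and has weight at most $N^\alpha$. The pairs $(i,j)$ occurring in its support form a subgraph of $H$ without isolated vertices. For large $N$ it has at most $2N^\alpha\le p^{-1/2}$ vertices. By (6), one of them has degree less than $Dh$. By symmetry, suppose it is $j_0$ on the second side.

Consider the nonzero matrix $(a,i)\mapsto x(a,i,j_0)$. It has fewer than $Dh$ nonzero columns. Each nonzero row has weight at least $h$, and each nonzero column has weight at least $q$.

Let $I$ be a set of $2Dq$ nonzero rows, or all the nonzero rows if there are fewer. Call a column *heavy* if it has at least $q$ nonzero entries in $I$. We claim that at least $h/2$ columns are heavy.

- If $I$ contains every nonzero row, then every nonzero column is heavy, and there are at least $h$ of them.
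- Otherwise the rows in $I$ have at least $2Dqh$ nonzero entries. At most $Dqh$ of these lie in columns that are not heavy. Each heavy column contains at most $2Dq$ of the rest, which proves the claim.

The set $I$ has at most $2^{2Dq}$ subsets. So some $q$ rows are simultaneously nonzero in at least $h/2^{2Dq+1}=s_0$ columns. These rows are $q$ edges that see the same $s_0$ points. By (5), $G$ has a $k$-clique. ∎

## 4 Proof of Theorem 1.6(b)

We first enlarge the gap of Lemma 3.1 and spread out its sparse solutions.

**Lemma 4.1.** *Fix $\theta\in(0,1)$. Given $k\ge3$ and a graph $G$ on $[N]$, with $N$ sufficiently large in terms of $k$, one can sample a system in time $N^{O(1)}$. The exponent depends only on $\theta$. For a parameter $Z=N^{\Theta(1/\theta^2)}$, the system has between $Z$ and $Z^{1+\theta+o(1)}$ visible coordinates. With probability $1-o(1)$:*

1. *If $G$ has a $k$-clique, the system is $(Z^{o(1)},Z^{-1+\theta+o(1)},\rho)$-spread.*
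2. *Otherwise it is $(g,\rho)$-rigid, with $Z^{1-o(1)}\le g\le Z$.*

*Here $\log\rho\le Z^{O(1)}$. All parameters depend only on $N,k,\theta$.*

*Proof.* Assume the conclusion of Lemma 3.1, and put
$$L=N^\alpha,\qquad T=N_0^{\lceil2/\theta\rceil},\qquad M=N_0^2T,\qquad Z=M^{\lceil1/\theta\rceil}.$$
Then $T\ge M^{1-\theta}$ and $M\le Z^\theta$.

**Many disjoint solutions.** Let $U\subseteq\mathbb R^M$ be the direct sum of copies of $U_0$ indexed by $(i,r)\in[N_0]\times[T]$. For $u\in U$, let $\lambda(u)$ be the sum, over all $(i,r)$, of the $i$-th coordinate of copy $(i,r)$.

If $G$ has no $k$-clique, every nonzero vector of $U$ has weight greater than $L$.

If $G$ has a $k$-clique, scale the sparse vector of $U_0$ so that an entry of largest magnitude, say the $i$-th, equals $1$. Place it in copy $(i,r)$ to obtain $f_r\in U$. The vectors $f_1,\dots,f_T$ have disjoint supports and satisfy
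$$\lambda(f_r)=1,\qquad\|f_r\|_0\le w_0,\qquad\|f_r\|_\infty=1.$$

**Hashing at every scale.** A *scale* is a power of two $s\in[L/2,M]$. Let $A=2^{13}$ and $J=\lceil3\log M\rceil$. For each scale $s$ and each $j\in[J]$, draw an independent uniformly random map $\pi_{s,j}:[M]\to[As]$. Its fibers are called *buckets*. With probability $1-o(1)$ the following hold.

- **(H1)** For every scale $s$ and every $S\subseteq[M]$ with $s\le|S|<2s$, some $\pi_{s,j}$ has at least $s/2$ buckets containing exactly one element of $S$.
- **(H2)** If $G$ has a $k$-clique, every bucket at scale $s$ meets the support of $f_r$ for at most a $\Lambda s^{-(1-\theta)}$ fraction of the indices $r$. Here $\Lambda=w_0+3\log M$.

For (H1), hash the elements of $S$ one at a time. Each lands in an occupied bucket with conditional probability at most $2/A$. The probability that at least $s/4$ elements do so is at most $2^{2s}(2/A)^{s/4}=2^{-s}$. If fewer do, at least $|S|-s/2\ge s/2$ elements are alone in their buckets. All $J$ maps fail with probability at most $M^{-3s}$. There are at most $M^{2s}$ sets $S$ at scale $s$, so a union bound proves (H1).

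For (H2), the supports of the $f_r$ contain at most $w_0T$ elements in total. By Fact 1.7, a given bucket receives more than $w_0T/s+3\log M$ of them with probability at most $M^{-3}$. There are $O(M\log M)$ buckets. Dividing by $T$ and using $T\ge s^{1-\theta}$ gives (H2).

**The tree.** A node is a sequence
$$v=\big((s_1,j_1,i_1),\dots,(s_t,j_t,i_t)\big),$$
where each triple specifies a scale, a hash map and a bucket. Its *size* is $|v|=s_1\cdots s_t$. The root of the tree is the empty sequence, of size $1$. A node of size less than $Z$ is internal, and its children are all its extensions by one triple. A node of size at least $Z$ is a leaf.

Every node has size less than $ZM$. The depth is at most
$$t_0=\lceil\log Z/\log(L/2)\rceil,$$
which is bounded in terms of $k$ and $\theta$. Hence there are only $N^{o(1)}$ possible sequences of pairs $(s,j)$. Each accounts for at most $A^{t_0}ZM$ nodes, and each sequence that reaches a leaf accounts for at least $Z$ leaves. So the tree has at most $Z^{1+\theta+o(1)}$ nodes and at least $Z$ leaves.

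The system has a scalar $x_v$ for each node and a vector $u^v\in\mathbb R^M$ for each internal node. For each internal $v$ we impose
$$u^v\in U,\qquad x_v=\lambda(u^v),\qquad x_{v\circ(s,j,i)}=\sum_{a:\,\pi_{s,j}(a)=i}u^v_a\quad\text{for all }(s,j,i).\tag{7}$$
The visible coordinates are the scalars at the leaves, and $\ell$ is the scalar at the root. For $N$ large in terms of $k$, the system has bit length $Z^{O(1)}$ with an absolute exponent.

**Rigidity.** Suppose that $G$ has no $k$-clique. We claim that if $x_v\ne0$ at a node of depth $t$, then at least $2^{t-t_0}Z/|v|$ leaves in its subtree are nonzero.

For a leaf this quantity is at most $1$, so the claim holds. For an internal node, $u^v\ne0$, so $\|u^v\|_0>L$. Choose the scale with $s\le\|u^v\|_0<2s$. By (H1), at least $s/2$ children of size $s|v|$ have exactly one nonzero summand in (7). These children are nonzero. By induction their subtrees contain at least
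$$\frac s2\cdot2^{t+1-t_0}\frac Z{s|v|}=2^{t-t_0}\frac Z{|v|}$$
nonzero leaves. This proves the claim.

Put $g=\lceil2^{-t_0}Z\rceil$. If $|B|<g$, the claim shows that $\ell$ vanishes on every solution with $\bar x_{B^c}=0$. Thus $\ell$ is a linear combination of the defining equations and the visible coordinates outside $B$. By Cramer's rule, its coefficients can be taken to have magnitude at most $2^{Z^{O(1)}}$, uniformly in $B$. This gives rigidity with a bound $\rho$ of the stated size.

**Spread solutions.** Suppose that $G$ has a $k$-clique. Set the root scalar to $1$. At each internal node $v$, draw an independent uniform $r(v)\in[T]$ and set $u^v=x_vf_{r(v)}$. Define the children by (7). All equations then hold.

Each node has at most $w_0J(1+\log M)$ nonzero children, and a zero node has none. The depth is bounded, so only $Z^{o(1)}$ leaves are nonzero. Every entry has magnitude at most $w_0^{t_0}$, so we may take $\rho$ to bound the norm as well.

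A leaf can be nonzero only if, at each of its ancestors $v$, the support of $f_{r(v)}$ meets the next bucket on the path. These events are independent. By (H2), their joint probability is at most
$$\prod_l\Lambda s_l^{-(1-\theta)}\le\Lambda^{t_0}Z^{-(1-\theta)}=Z^{-1+\theta+o(1)}.\qquad∎$$

**Completing the proof of Theorem 1.6(b).** Put $\theta=\varepsilon/4$. Suppose that exactly one of two graphs $G_+,G_-$ on $[N]$ has a $k$-clique. Applying Lemma 4.1 to both gives a gap pair with probability $1-o(1)$. The dimension in Lemma 2.3 is
$$d=O(m^2/g)\le Z^{1+2\theta+o(1)}.$$
Moreover, for large $N$,
$$4C_0(w/g+\mu\log m)\le Z^{-1+\theta+o(1)}\le d^{-\frac{1-\theta}{1+2\theta}+o(1)}\le d^{-1+3\theta+o(1)}\le d^{-1+\varepsilon}.$$
So (1) holds. Lemma 2.3, with $\tau=0$ or $\tau=2^{-d}$, identifies the graph that has the clique. Its running time is $N^{O(1)}$. The exponent depends on $\varepsilon$ and on the learner, but not on $k$.

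To decide whether a given graph $G$ has a $k$-clique, start with $S=[N]$ and process the vertices in order. When a vertex $v$ is still in $S$, form
$$S_+=S\setminus\{v\},\qquad S_-=\{u\in S:u=v\text{ or }uv\in E(G)\}.$$
Apply the procedure to the two induced graphs, padded to $N$ vertices with isolated vertices. Replace $S$ by the set it selects.

If $S$ contains a $k$-clique, then so does at least one of $S_+,S_-$. After amplification, this property is preserved at every step with high probability. The final set $S$ is always a clique, and we accept if $|S|\ge k$.

When $N$ is below the computable threshold depending on $k$, we use exhaustive search. The total running time is $f(k)N^{O(1)}$. ∎

## Appendix A: Omitted Details from Section 1

### A.1 Proof of Proposition 1.4

**Algorithm $\mathcal A_1$.** At most an $\epsilon=\eta(d+1)$ fraction of the examples contain a corrupted entry. Project the covariates onto the range of $\Sigma$ and whiten them. Then apply [DKS19]. For isotropic Gaussian covariates and $\epsilon$ below an absolute constant, their algorithm has error $O(\epsilon\log(1/\epsilon)\sqrt{\sigma^2+\|\beta\|^2})$, using polynomially many samples and polynomial time.

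**Algorithm $\mathcal A_2$.** We impute and then estimate, as in [LPRT21]. Write the clean examples as $X_i=\Sigma^{1/2}g_i$ and $\xi_i=\sigma g_i'$, where $w_i=(g_i,g_i')$ is standard Gaussian in $\mathbb R^{d+1}$.

Call the data *$\eta$-typical* if, for every $I\subseteq[n]$ with $|I|\ge(1-2.02\eta)n$,
$$\Big\|\frac1n\sum_{i\in I}w_iw_i^\top-\mathrm{Id}\Big\|\le C\eta\log\frac1\eta\qquad\text{and}\qquad\frac1n\sum_{i\in I}g_ig_i^\top\succeq c\,\mathrm{Id}.\tag{8}$$
For $\eta\le0.49$ and $n\ge C'd/\eta^2$, this holds with probability at least $0.99$. The first condition is the standard stability property of Gaussian samples [DK23]. For the second, the VC inequality shows that each slab $\{|u^\top g|\le0.004\}$ with $\|u\|=1$ contains at most $0.005n$ samples, whereas $|I|\ge0.01n$.

Let $I$ consist of the examples whose label and at least $0.01d$ covariates are observed. Then $|I|\ge(1-\eta-\eta/0.99)n\ge(1-2.02\eta)n$. For $i\in I$ with observed set $S$, put
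$$\widehat X_i=\Sigma_{\cdot S}\Sigma_{SS}^\dagger(X_i)_S,\qquad K_i=\Sigma-\Sigma_{\cdot S}\Sigma_{SS}^\dagger\Sigma_{S\cdot},$$
where $\dagger$ denotes the pseudoinverse. The algorithm solves the convex program
$$\min_v\ \sum_{i\in I}(y_i-v^\top\widehat X_i)^2\quad\text{subject to}\quad\|v\|_\Sigma\le1,\quad v^\top K_iv\le\tau^2/d\ \ (i\in I).$$
Redundancy implies that $\beta$ is feasible.

Let $P_i$ be the orthogonal projector onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$. Then $X_i-\widehat X_i=\Sigma^{1/2}(\mathrm{Id}-P_i)g_i$. So $r_i(v)=v^\top(X_i-\widehat X_i)$ satisfies
$$r_i(v)^2\le(v^\top K_iv)\|g_i\|^2.$$
This inequality is deterministic, so it holds however $S$ was chosen.

Use the inner product $\langle a,a'\rangle=\frac1n\sum_{i\in I}a_ia_i'$ and its norm. By (8), $\|\xi\|=O(\sigma)$, and $\|r(v)\|=O(\tau)$ for every feasible $v$. Let $\Delta=\hat\beta-\beta$ and $a_i=\Delta^\top X_i$. Optimality of $\hat\beta$ gives
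$$\|\xi-a+r(\hat\beta)\|^2\le\|\xi+r(\beta)\|^2.$$
Expanding, and using $\sigma,\tau\le1$, we get $\|a\|^2\le4\langle\xi,a\rangle+O(\tau)$. Both parts of (8) now give
$$c\|\Delta\|_\Sigma^2\le O\big(\sigma\eta\log\tfrac1\eta\big)\|\Delta\|_\Sigma+O(\tau).$$
This is the claimed bound. It holds for every erasure pattern on every typical dataset.

**Algorithm $\mathcal A_3$.** Output any $\tau$-redundant $\beta'$ for which some $2\eta$-typical dataset can be corrupted at rate $\eta$ into the input. With probability at least $0.99$, the true $\beta$ qualifies.

The two datasets, for $\beta$ and for $\beta'$, differ in at most $2\eta n$ entries of each covariate and of the label. Erase these entries. The result arises from both datasets at missing rate $2\eta\le0.48$. The output of $\mathcal A_2$ on it is therefore within $O(\sigma\eta\log\frac1\eta+\sqrt\tau)$ of both $\beta$ and $\beta'$. The triangle inequality completes the proof. ∎

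### A.2 Other Implications of Our Results

The question in [DDK+25] concerns an unknown covariance. Theorem 1.6(a) gives a separation in that setting too, although on an artificial family.

Precede the covariates by independent centered Gaussians with regression coefficient zero. Let their standard deviations, each $1$ or $10$, spell out a self-delimiting description of $\Sigma$. Consider the median of the observed absolute values in one such coordinate. At missing rate $0.49$ or corruption rate $0.24$, it lies between the population quartiles with probability $1-e^{-\Omega(n)}$. These quartiles lie in $[0.3,1.2]$ or in $[3,12]$, so the median reveals the bit.

Thus $\mathcal A_2$ and $\mathcal A_3$ can read $\Sigma$ from polynomially many samples and then discard the extra coordinates. A weak learner for the extended family would give one for the original family: generate the extra coordinates and drop their coefficients from the output. So weak learning remains hard at every constant corruption rate unless $\mathsf{NP}=\mathsf{RP}$.

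### A.3 Related Work

**Comparison with [DDK+25].** Their lower bounds are information-theoretic and concern $\Sigma=I$. We use their contamination models and their way of turning a coupling into an adversary. Our hard instances are statistically identifiable, so our result is consistent with theirs.

**Comparison with [LPRT21].** Their NP-hardness concerns exact recovery of corrupted samples. Theorem 1.6 applies to every efficient estimator. It also holds when a constant corruption rate is statistically harmless and the actual rate is only $d^{-1+\varepsilon}$. Their redundancy parameter concerns recovery of the entire sample, while Definition 1.3 asks only for recovery of $\beta^\top X$.

**Robust statistics and missing data.** Cellwise breakdown bounds of order $1/d$ are known for equivariant regression estimators [RR23]. Our bound restricts running time instead. The worst-case reductions of [HM13, HL19] do not produce Gaussian clean data. The works [DKP26, VPHK26] give evidence of computational gaps for data missing not at random, in a different contamination model.

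**Hardness of finding sparse vectors.** Almost-polynomial inapproximability over the reals is known for sparse solutions of linear systems [ABSS97] and for sparse vectors in subspaces [BGLR25]. For nearest codewords over finite fields, recent work of OpenAI and Song reaches polynomial and then nearly linear factors; see [Gao26]. Our application requires real coefficients and a spread distribution of solutions, and it does not use those recent results.

Several ingredients of Sections 3 and 4 have earlier sources. Lin's gap was combined with Vandermonde constraints in [BBE+21]. Tensor codes are central to [BGLR25]. Random sparsification is used for parameterized inapproximability in [CCK+17]. Property (H1) is a unique-neighbor property of the kind used for expander codes [SS96].

### A.4 Open Problems

First, does hardness at rate $d^{-1+\varepsilon}$ hold with a polynomially bounded condition number? We obtain these two properties only separately.

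Second, can the guarantee of $\mathcal A_2$ be achieved efficiently on all redundant instances without knowing $\Sigma$?

Finally, our covariances are built for the reduction. It would be useful to identify conditions on $\Sigma$ under which efficient algorithms tolerate as many corruptions as unrestricted ones.
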